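\documentclass[runningheads,a4paper]{llncs}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb}
\newcommand{\tO}{\widetilde O}

\begin{document}

\title{Stackelberg Equilibrium with Memory on Directed Graphs without Chance Nodes:\\ A Faster Algorithm and Lower Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{SSE with Memory on Directed Graphs}
\institute{}
\maketitle

\begin{abstract}
We study Strong Stackelberg Equilibria in two-player sequential games with perfect information and no chance nodes, where the leader commits to a randomized history-dependent strategy. For acyclic graphs with $n$ nodes, Aradhye, Bo\v{s}ansk\'y and Hlav\'a\v{c}ek proposed an algorithm with $O(n^5)$ operations and linearly many memory states. We compute an exact equilibrium with linear memory in $\tO(\min\{nm,n^\omega\})$ arithmetic operations, where $m$ is the number of edges and $\omega<2.38$ is an exponent for matrix multiplication. The bound holds on every directed graph and for utilities of any sign, provided that all infinite plays have the same payoff. We also prove two lower bounds on acyclic graphs. Linear memory is necessary, and under the $k$-Cycle Hypothesis the equilibrium utility cannot be computed in time $O(m^{2-\varepsilon})$. Our proofs are independent of the earlier analysis, two steps of which we show to be incorrect.
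\end{abstract}

\section{Introduction}

In the model of von Stackelberg~\cite{vS}, a \emph{leader} binds herself to a strategy, and a \emph{follower} who knows this strategy maximizes his own utility. When he resolves ties in her favour, the optimal commitment and the reply to it form a \emph{Strong Stackelberg Equilibrium} (SSE). The concept underlies many applications of game theory to security~\cite{Tambe}.

We consider games in which two players move a token along a directed graph, see every move, and are paid at the leaves. There are no chance nodes. Letchford and Conitzer~\cite{LC} compute an SSE on a tree with $n$ nodes and leaf set $L$ in $O(n|L|^2)$ operations. On directed acyclic graphs (DAGs) the problem is NP-hard if the leader may randomize but must ignore the history (see the account in~\cite{ABH}).

Aradhye, Bo\v{s}ansk\'y and Hlav\'a\v{c}ek~\cite{ABH} allow history-dependent strategies and represent them by a public memory. Their main theorem states that on DAGs an SSE with $O(n)$ memory states can be found in polynomial time, and their analysis gives $O(n^5)$ operations. They also state an extension to graphs with cycles and non-negative utilities.

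\subsection{Our contributions}

Our main result, Theorem~\ref{thm:main}, computes an exact SSE with at most $n+2$ memory states in
\[
\tO(\min\{nm,\;n^\omega\})
\]
arithmetic operations on numbers of polynomial length. Here $m$ is the number of edges and $\tO$ hides powers of $\log n$. The constant $\omega$ is any exponent for which $n\times n$ matrices can be multiplied in $O(n^\omega)$ operations. One may take $\omega=2.376$~\cite{CW}, and a recent preprint bounds the infimum by $9/4$~\cite{OAI}. The graph may have cycles and the utilities may be negative. We require only that all infinite plays share one payoff vector. On trees the bound is $\tO(n^2)$, which also improves the cubic worst case of~\cite{LC}.

Two lower bounds, both on DAGs, complement the algorithm. There are games in which every SSE needs $(n-2)/6$ memory states (Theorem~\ref{thm:memory}), so the worst-case memory is $\Theta(n)$. Moreover, computing the leader's utility in time $O(m^{2-\varepsilon})$ would refute the $k$-Cycle Hypothesis, and computing it in time $O(n^c)$ with $c\ge2$ would detect triangles in the same time (Corollary~\ref{cor:time}).

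We cannot build on the proofs in~\cite{ABH}. They treat the set of outcomes to which the leader can commit as convex, and Example~\ref{ex:convex} shows that the resulting algorithm can return an unattainable value. For cycles they use the claim that some SSE visits each node at most twice, and Proposition~\ref{prop:visits} shows that linearly many visits can be necessary. The statements of Theorems~1 and~2 of~\cite{ABH} are nevertheless true, since they follow from ours.

Our algorithm stores one payoff vector per follower node. These vectors depend on one another, and in a graph with cycles no topological order is available to compute them. The main idea is to order them by a slope, namely the rate at which the leader's utility is traded for the follower's. In this order each vector is fixed once, as distances are in Dijkstra's algorithm.

\subsection{Related Work}

The model, the public memory and the punishing memory state are taken from~\cite{ABH}. Drawing outcomes in the plane and cutting segments at the follower's maxmin value goes back to~\cite{LC}. Bo\v{s}ansk\'y et al.~\cite{BBHMS} solve pure commitment on DAGs by a widest-path computation, and our notion of availability extends their capacities.

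Zhang, Cheng and Conitzer~\cite{ZCC} compute optimal \emph{correlated} commitments in acyclic turn-taking stochastic games in polynomial time. From them we borrow the ideas of keeping one pivotal point per incentive constraint and of probing outcome sets by linear functions. Their outcome sets are convex and their states are topologically ordered, and neither holds here. Gupta, Schewe and Wojtczak~\cite{GSW} study leader strategies with memory for discounted payoffs.

The implementation uses dynamic convex hulls~\cite{OvL} and witnesses for Boolean matrix products~\cite{AN}, which were applied to transitive closure in~\cite{GM}. For the $k$-Cycle Hypothesis see~\cite{AHRVW,DVW}.

Section~\ref{sec:model} defines the games. Section~\ref{sec:memory} defines memory and describes which outcomes can be mixed. Section~\ref{sec:alg} proves the main theorem, Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:end} concludes.

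\section{Sequential games}\label{sec:model}

\begin{definition}\rm
A \emph{sequential game without chance nodes} consists of a connected directed graph $G=(V,E)$ with $n$ nodes and $m$ edges, a root $v_0$, and rational utilities $u=(u_1,u_2)$ on $T=L\cup\{\infty\}$. Here $L$ is the set of \emph{leaves}, the nodes without children. The other nodes are partitioned into leader nodes $V_1$ and follower nodes $V_2$. The members of $T$ are called \emph{terminals}.
\end{definition}

\noindent\textbf{Histories and strategies.} A \emph{history} is a finite path from $v_0$, and a \emph{play} is a maximal path. Paths may repeat nodes. A play ending at a leaf $z$ pays $u(z)$, and an infinite play pays $u(\infty)$. In~\cite{ABH}, $u(\infty)=(0,0)$. A strategy $\sigma_i$ assigns a distribution over children to each history ending in $V_i$.

\smallskip\noindent\textbf{Strong Stackelberg equilibrium.} A profile $(\sigma_1,\sigma_2)$ is \emph{feasible} if $\sigma_2$ maximizes the follower's expected utility against $\sigma_1$. An \emph{SSE} is a feasible profile that maximizes the leader's expected utility among all feasible profiles. That utility is the \emph{value} of the game.

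\subsection{Preliminary results}

The following two lemmas are standard.

\begin{lemma}\label{lem:mu}
In $O(m+n\log n)$ operations one can compute $\mu:V\to\mathbb Q$ and a pure memoryless strategy for each player with the following properties.
\begin{itemize}
\item On leaves $\mu=u_2$. At a leader node $\mu$ is the minimum over the children, and at a follower node it is the maximum.
\item Every play from $v$ consistent with the leader's strategy, called \emph{punishing}, has $u_2\le\mu(v)$. Every play from $v$ consistent with the follower's strategy has $u_2\ge\mu(v)$.
\end{itemize}
\end{lemma}

\begin{proof}
A player's attractor of a set of leaves is the least superset that contains each of that player's nodes with some child in it, and each opposing node with all children in it. Put $c=u_2(\infty)$. Grow the follower's attractor by adding the leaves with $u_2>c$ in decreasing order of $u_2$. A node that enters after $z$ is added gets $\mu=u_2(z)$. Grow the leader's attractor likewise from the leaves with $u_2<c$, in increasing order. The two attractors are disjoint, since the players cannot force incompatible outcomes. All other nodes get $\mu=c$.

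Each set $\{\mu\ge t\}$ is an attractor of the follower or the complement of an attractor of the leader. It therefore contains a follower node exactly when it contains some child, and a leader node exactly when it contains all children. This gives the first property.

In her attractor, the leader moves to the child through which the node entered. Elsewhere she moves to a child with least $\mu$. Then $\mu$ never increases, and a play from $v$ can be infinite only if $\mu(v)\ge c$. The follower's strategy is symmetric. \qed
\end{proof}

For a profile and a history $h$ of positive probability, let $X_h$ and $Y_h$ be the expected utilities of the follower and the leader, conditional on $h$.

\begin{lemma}\label{lem:br}
In a feasible profile, let $h$ have positive probability and end at $v$. Then $X_h\ge\mu(v)$. If $v\in V_2$, then $X_{hw}=X_h$ for every child $w$ played with positive probability.
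\end{lemma}

\begin{proof}
The follower cannot gain by changing his strategy after $h$. Switching to the strategy of Lemma~\ref{lem:mu} gives the first claim. Moving to $w$ with certainty gives $X_{hw}\le X_h$, and $X_h$ is the average of the $X_{hw}$. \qed
\end{proof}

\section{Strategy profiles with Memory}\label{sec:memory}

\begin{definition}[\cite{ABH}]\rm
A \emph{strategy profile with memory} has a set $M$ of public states, an initial state, and an update function $M\times E\to M$. The distribution of each move depends only on the current node and state.
\end{definition}

Such a profile is an SSE if the history-dependent profile it induces is one. Thus neither the follower's deviations nor the leader's alternative commitments are limited by $M$.

\subsection{Which outcomes can be mixed}

The memory is a function of the history. To tell the follower the result of a lottery, the leader must therefore choose between two different edges.

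\begin{example}\label{ex:convex}
We shorten a game from~\cite{ABH}, writing leaves as $(u_1,u_2)$. The follower owns $v_0,v_1$, the leader owns $v_2,v_3$, and the edges are
\[
v_0\to(0,5),\,v_1;\qquad v_1\to v_2,\,v_3;\qquad v_2\to(3,4),\,(4,0);\qquad v_3\to(2,0),\,(1,6).
\]
Algorithm~1 of~\cite{ABH} collects four leaves at $v_1$, mixes $(3,4)$ and $(1,6)$ evenly at $v_0$, and returns the value $2$. However, by Lemma~\ref{lem:br} every child used at $v_1$ must give the follower at least $5$. Only $v_3$ can do so, and the value is $7/6$.
\end{example}

We draw an outcome as a point whose \emph{abscissa} $x$ is the follower's utility and whose \emph{height} $y$ is the leader's. Put $x(v)=\mu(v)$ for $v\in V$, and $x(\infty)=u_2(\infty)$. Let $G_t$ be the subgraph induced by $\{\mu\le t\}$. A follower who is promised $t$ can be led along any path in $G_t$.

A \emph{target} is a terminal or a follower node. A target $q$ is \emph{available} at $v$ if $G_{x(q)}$ contains a path from $v$ to $q$. The path may have length zero, and for $q=\infty$ we mean an infinite path from $v$. Let $R(v)$ be the set of targets available at $v$, and let $R(\infty)=\{\infty\}$.

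\begin{lemma}\label{lem:avail}
\begin{enumerate}
\item[(a)] If $q\in R(v)$, then $x(q)\ge x(v)$ and $R(q)\subseteq R(v)$.
\item[(b)] If $G_t$ has a path from $v$ to $w$, then every $q\in R(w)$ with $x(q)\ge t$ is in $R(v)$.
\item[(c)] If $w$ is a child of $v\in V_1$, then $R(w)\subseteq R(v)$.
\item[(d)] $R(v)$ contains a terminal $q$ such that $u_2\le x(q)$ on every play from $v$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a)--(c), concatenate paths, using $\mu(v)\le\mu(w)$ in (c). For (d), take a play from $v$ with greatest $u_2$. By Lemma~\ref{lem:mu}, no node on it has $\mu$ above that utility. \qed
\end{proof}

Number the children of each leader node $v$ in binary. Every choice of a bit position and a bit value that splits the children into two nonempty classes defines a \emph{fork} $s$ at $v$. Let $A_s$ be the union of $R(w)$ over the children with that bit value, and $B_s$ the union over the other children. There are $O(n\log n)$ forks. Two targets $p,q$ are available at different children of $v$ exactly when $p\in A_s$ and $q\in B_s$ for some fork $s$ at $v$.

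A follower node $f$ \emph{sees} $s$ if $G_{x(f)}$ has a path from $f$ to the node of $s$. Lemma~\ref{lem:avail} gives:
\begin{enumerate}
\item[(F1)] If $p\in A_s$, then $R(p)\subseteq A_s$. The same holds for $B_s$.
\item[(F2)] If $f$ sees $s$, then every $r\in A_s\cup B_s$ with $x(r)\ge x(f)$ is in $R(f)$.
\end{enumerate}

\section{Algorithm for Games without Chance Nodes on Directed Graphs}\label{sec:alg}

\begin{theorem}\label{thm:main}
Consider a two-player sequential game without chance nodes on any directed graph, with rational utilities of any sign and one payoff vector for infinite plays. It has an SSE with memory in which the follower plays purely and
\[
|M|\le |V_2|+\min\{|V_2|,|L|\}+2 .
\]
A deterministic algorithm computes this SSE, and the value for every choice of root, in $\tO(\min\{nm,n^\omega\})$ arithmetic operations and comparisons on numbers of polynomial length.
\end{theorem}

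An upward pass assigns heights to targets, starting from the terminals. A downward pass turns the targets into memory states. We prove that the resulting profile is optimal, and then give the fast implementation.

\subsection{Upward pass}

A target is \emph{settled} once it has a height, and we then identify it with its point. Initially the settled targets are the terminals, with $y=u_1$.

For a point $z$ and a finite set $P$ of points, define
\[
\ell_\lambda(z)=y(z)+\lambda x(z),\qquad
\kappa(z,P)=\min_{r\in P,\ x(r)>x(z)}\ \frac{y(z)-y(r)}{x(r)-x(z)},
\]
where $\min\emptyset=+\infty$. Thus $\kappa(z,P)\ge\lambda$ means that $\ell_\lambda(z)\ge\ell_\lambda(r)$ for every $r\in P$ strictly to the right of $z$.

Let $D'$ be a set of settled targets. A \emph{$D'$-chord of $s$ over $t$} is a pair $p\in A_s\cap D'$, $q\in B_s\cap D'$ with $x(p)\le t<x(q)$. Its \emph{point} is
\begin{equation}\label{eq:alpha}
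\alpha p+(1-\alpha)q,\qquad \alpha=\frac{x(q)-t}{x(q)-x(p)}\in(0,1],
\end{equation}
which has abscissa $t$. We compare chords over $t$ by the heights of their points. A \emph{$D'$-offer} for $f\in V_2$ is a $D'$-chord over $x(f)$ of a fork that $f$ sees. If its point is $z$, its \emph{key} is $\kappa(z,R(f)\cap D')$. By (F2) the key is finite, and it increases strictly with the height of $z$.

\medskip\noindent\textbf{Algorithm 1.} Put $D_1=T$. In round $k=1,2,\dots$ do the following.
\begin{enumerate}
\item Among all $D_k$-offers for unsettled follower nodes, choose one with the largest key. Stop if there is none.
\item Let $f_k$ be its follower node and $\lambda_k$ its key. Settle $f_k$ at the point of the offer, record the offer, and put $D_{k+1}=D_k\cup\{f_k\}$.
\end{enumerate}

Ties are broken arbitrarily. Let $D$ be the final set of settled targets. We must show that no later offer improves a settled node. Say that $p\in D$ is \emph{$\lambda$-covered by $D_k$} if $\ell_\lambda(r)\ge\ell_\lambda(p)$ for some $r\in R(p)\cap D_k$. Such an $r$ has $x(r)\ge x(p)$. Every member of $D_k$ covers itself.

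\begin{lemma}[Exchange]\label{lem:exchange}
Let $(p,q)$ be a $D$-chord of $s$ over $t$ with point $z$, and let $p$ and $q$ be $\lambda$-covered by $D_k$. Then at least one of the following holds.
\begin{enumerate}
\item[(i)] Some $r\in(A_s\cup B_s)\cap D_k$ has $x(r)>t$ and $\ell_\lambda(r)\ge\ell_\lambda(z)$.
\item[(ii)] Some $D_k$-chord of $s$ over $t$ is at least as high as $(p,q)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $p',q'\in D_k$ cover $p,q$. By (F1), $p'\in A_s$ and $q'\in B_s$. Suppose that (i) fails. Since $x(q')>t$, we have $\ell_\lambda(q)\le\ell_\lambda(q')<\ell_\lambda(z)$. As $z$ is an average of $p$ and $q$, it follows that $\ell_\lambda(p')\ge\ell_\lambda(p)\ge\ell_\lambda(z)$. The failure of (i) now forces $x(p')\le t$, so $(p',q')$ is a chord over $t$. Let $z'$ be its point and $\alpha'$ its weight.

The weight in \eqref{eq:alpha} is nondecreasing in both $x(p)$ and $x(q)$, so $\alpha'\ge\alpha$. Since $\ell_\lambda(p')>\ell_\lambda(q')$,
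\[
\ell_\lambda(z')\ \ge\ \alpha\ell_\lambda(p')+(1-\alpha)\ell_\lambda(q')\ \ge\ \ell_\lambda(z).
\]
Both points have abscissa $t$, so (ii) holds. \qed
\end{proof}

\begin{lemma}\label{lem:greedy}
\begin{enumerate}
\item[(a)] $\lambda_1\ge\lambda_2\ge\cdots$.
\item[(b)] For $\lambda\ge\lambda_k$, every member of $D$ is $\lambda$-covered by $D_k$.
\item[(c)] If $f$ has a $D$-offer with point $z$, then $f\in D$ and $y(f)\ge y(z)$.
\end{enumerate}
\end{lemma}

\begin{proof}
By the definition of the key, in each round $j$ there is a target $r_j$ with
\begin{equation}\label{eq:witness}
r_j\in R(f_j)\cap D_j,\qquad x(r_j)>x(f_j),\qquad \ell_{\lambda_j}(r_j)=\ell_{\lambda_j}(f_j).
\end{equation}

(a) By \eqref{eq:witness}, all of $D_{k+1}$ is $\lambda_k$-covered by $D_k$. Apply Lemma~\ref{lem:exchange} with $\lambda=\lambda_k$ to an offer considered in round $k+1$. In case (i), its key is at most $\lambda_k$ by (F2). In case (ii), the same node had an offer at least as high in round $k$, with key at most $\lambda_k$. Lowering the point and enlarging the set of settled targets cannot increase the key.

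(b) Use induction on the order of settling. For $j\ge k$ we have $\lambda\ge\lambda_j$, so \eqref{eq:witness} gives $\ell_\lambda(r_j)\ge\ell_\lambda(f_j)$. The target $r_j$ is covered by induction, and $R(r_j)\subseteq R(f_j)$. Hence $f_j$ is covered.

(c) Since the algorithm has stopped, $f=f_k$ for some $k$. By (b), Lemma~\ref{lem:exchange} applies with $\lambda=\lambda_k$. In case (i), $r\in R(f)\cap D_k$, so $\ell_{\lambda_k}(f)\ge\ell_{\lambda_k}(r)\ge\ell_{\lambda_k}(z)$. In case (ii), use that the offer chosen in round $k$ was a highest $D_k$-offer for $f$. \qed
\end{proof}

\subsection{Downward pass}

Let $q_0$ be a highest member of $R(v_0)\cap D$, which is nonempty by Lemma~\ref{lem:avail}(d). The memory states are the members of $D$ and a state $\bot$. The initial state is $q_0$. The states prescribe the following moves.
\begin{itemize}
\item \emph{A leaf $q$.} The players follow a fixed in-tree of $G_{x(q)}$ towards $q$. Here and below, the in-tree spans all nodes that reach its root in the given subgraph.
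\item \emph{The terminal $\infty$.} The players move to a fixed child at which $\infty$ is available.
\item \emph{A follower node $f$.} Let its recorded offer be $(p,q)$, with weight $\alpha$, from a fork at $v_f$. Choose different children $w,w'$ of $v_f$ with $p\in R(w)$ and $q\in R(w')$. The players follow a fixed in-tree of $G_{x(f)}$ towards $v_f$. There the leader moves to $w$ with probability $\alpha$, and the state becomes $p$. Otherwise she moves to $w'$, and the state becomes $q$.
\item \emph{The state $\bot$.} The players use the strategies of Lemma~\ref{lem:mu}.
\end{itemize}
Any other move of the follower sets the state to $\bot$ permanently. There are no further updates. A state $q\in D$ is entered only at a node where $q$ is available, so its prescription is defined wherever it is needed. Elsewhere we fix arbitrary pure moves.

Discard the members of $D$ that cannot be reached from $q_0$ through recorded offers. If $j$ follower nodes remain, then at most $2j+1$ members of $D$ remain, and at most $|L|+1$ of them are terminals. Counting $\bot$ gives the bound on $|M|$ in Theorem~\ref{thm:main}.

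\begin{lemma}\label{lem:feasible}
This profile is feasible and gives the leader $y(q_0)$.
\end{lemma}

\begin{proof}
Each lottery replaces the state by a target that was settled earlier, and by \eqref{eq:alpha} it preserves the expected point of the state. If the follower obeys, the state eventually becomes a terminal and the play pays that terminal's utilities. The players therefore obtain $y(q_0)$ and $x(q_0)$.

Now take any strategy of the follower, and let $q$ be the last state different from $\bot$ on the play. There are at most $n$ lotteries, so $\mathbb E\,x(q)=x(q_0)$. If he never deviates, he receives $x(q)$. If he first deviates at $v$, moving to $w$, then $v$ lies in $G_{x(q)}$ and he receives at most $\mu(w)\le\mu(v)\le x(q)$. His expected utility is thus at most $x(q_0)$. \qed
\end{proof}

\subsection{Optimality}

A point $e$ is \emph{simple at $v$} if $e\in R(v)\cap D$, or if $e$ is the point of a $D$-chord of a fork whose node is reachable from $v$ in $G_{x(e)}$. Prepending an edge to a path shows that
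\begin{equation}\label{eq:parent}
\text{if $e$ is simple at a child of $v$ and $x(e)\ge\mu(v)$, then $e$ is simple at $v$.}
\end{equation}
At a leader node the inequality holds automatically. We say that a point lies \emph{under} another if it has the same abscissa and no greater height.

\begin{lemma}\label{lem:segments}
The points simple at $v$ form a finite union of closed segments, possibly single points, each end of which lies under a member of $R(v)\cap D$.
\end{lemma}

\begin{proof}
Let $e$ be simple through a chord $(p,q)$ and a path $\pi$. Let $t\le x(e)$ be the maximum of $x(p)$ and the values of $\mu$ on $\pi$. Consider the part of the segment $pq$ over $[t,x(q)]$. There are finitely many such parts. This one contains $e$, its right end $q$ is in $R(v)$ by Lemma~\ref{lem:avail}(b,c), and its other points are simple through $\pi$.

If $t=x(p)$, the left end is $p$, which is likewise in $R(v)$. Otherwise, let $f$ be the last node of $\pi$ with $\mu(f)=t$. The node of the fork has $\mu\le x(p)<t$, so $f$ has a successor on $\pi$ with smaller $\mu$. Hence $f$ is a follower node. It is available at $v$ and sees the fork, so $(p,q)$ is a $D$-offer for $f$. By Lemma~\ref{lem:greedy}(c), $f\in D$ and the left end lies under $f$. \qed
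\end{proof}

\begin{lemma}\label{lem:mix}
Let $v\in V_1$. For each $w$ in a set of children of $v$, let $e_w$ be simple at $w$. Every convex combination of the $e_w$ lies under a point simple at $v$.
\end{lemma}

\begin{proof}
Take segments $I_w\ni e_w$ from Lemma~\ref{lem:segments}. Let $e$ be the highest point of the convex hull of their union with the abscissa of the combination. If $e$ lies on some $I_w$, it is simple at $v$ by \eqref{eq:parent}.

Otherwise $e$ lies on a hull edge joining an end $a$ of some $I_w$ to an end $b$ of some $I_{w'}$, where $w\ne w'$ and $x(a)<x(e)<x(b)$. These ends lie under targets $p\in R(w)\cap D$ and $q\in R(w')\cap D$. Then $(p,q)$ is a chord over $x(e)$ of a fork at $v$. Since $\mu(v)\le x(p)$, its point is simple at $v$, and $e$ lies under it. \qed
\end{proof}

\begin{proposition}\label{prop:opt}
No feasible profile gives the leader more than $y(q_0)$.
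\end{proposition}

\begin{proof}
Let $\Phi_v(t)$ be the greatest height of a point simple at $v$ with abscissa at least $t$. Fix a feasible profile. Let $v_j$ be the node after $j$ moves, $X_j$ the follower's conditional expected utility at that time, and $Z_j=\Phi_{v_j}(X_j)$. These sequences stay constant once a leaf is reached. By Lemmas~\ref{lem:avail}(d) and~\ref{lem:segments}, $Z_j$ is well defined and bounded, and $Z_0\le y(q_0)$.

The sequence $(Z_j)$ is a supermartingale. Indeed, choose a point attaining $Z_{j+1}$ for each child played with positive probability. At a leader node, their average has abscissa at least $X_j$, and Lemma~\ref{lem:mix} applies. At a follower node, each has abscissa at least $X_j\ge\mu(v_j)$ by Lemma~\ref{lem:br}, and \eqref{eq:parent} applies. By Fatou's lemma, it remains to prove that $\liminf Z_j\ge u_1$ almost surely. On finite plays this holds because a leaf is simple at itself.

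Put $c=x(\infty)$. By martingale convergence, $X_j\to c$ on almost every infinite play. Fix such a play. Since $\mu(v_j)\le X_j$ and $\mu$ takes finitely many values, the play eventually stays in $G_c$. Choose $\delta>0$ so that no terminal has abscissa in $(c,c+\delta)$. Let $j$ be so large that $X_j<c+\delta$ and the play stays in $G_c$ from time $j$ on. Then $\infty\in R(v_i)$ for all $i\ge j$. If $X_j\le c$, this gives $Z_j\ge y(\infty)$.

If $X_j>c$, take the first $i\ge j$ with $X_{i+1}<X_i$. By Lemma~\ref{lem:br}, $v_i$ is a leader node. Some child $w\ne v_{i+1}$ must give the follower more than $X_i\ge X_j>c$. By Lemma~\ref{lem:avail}(d), $R(w)$ contains a terminal $q$ with $x(q)\ge c+\delta$. So $(\infty,q)$ is a chord over $X_j$ of a fork at $v_i$, and its point is simple at $v_j$. With $\Delta=\max u_1-\min u_1$, we obtain
\[
Z_j\ge y(\infty)-\Delta\,(X_j-c)/\delta .
\]
The two cases together give $\liminf Z_j\ge y(\infty)$. \qed
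\end{proof}

The profile of the downward pass is therefore an SSE. The upward pass does not depend on the root, so the value of the game started at any node $v$ is $\max\{y(q):q\in R(v)\cap D\}$.

\subsection{Runtime Analysis}

\subsubsection{Paths.} We first compute everything that depends on the graph.

\begin{lemma}\label{lem:paths}
Given $O(n)$ pairs $(d,t)$ with $\mu(d)\le t$, one can compute in-trees of $G_t$ towards $d$, for all pairs, in $\tO(\min\{nm,n^\omega\})$ operations.
\end{lemma}

\begin{proof}
One search per pair takes $O(nm)$ in total. For the other bound we use the theorem of Alon and Naor~\cite{AN}: the Boolean product of two $N\times N$ matrices, with a witnessing index for every nonzero entry, can be computed deterministically in $\tO(N^\omega)$ operations.

Suppose that the root of an in-tree $S$ lies in a tree under construction. To \emph{graft} a node of $S$, follow $S$ from that node until the tree is first met, and add this path. The cost is constant plus the number of nodes added.

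In a graph with $N$ nodes, unrestricted in-trees towards all nodes take $\tO(N^\omega)$ operations. Start from the stars of incoming edges. In each phase, a witnessed product finds for each pair $(v,q)$ a node $h$, if one exists, such that $v$ is in the old tree of $h$ and $h$ is in the old tree of $q$. Graft $v$ onto the tree of $q$. A phase doubles the distance covered, and its grafts cost $O(N^2)$.

Next consider the \emph{prefix problem}: the nodes are ordered, and the tree towards $q$ may use only nodes up to $q$. Split the nodes into a lower and an upper half. For each upper node $h$, compute a tree $S_h$ spanning the nodes that have a path to $h$ with all interior nodes lower. This is the unrestricted problem after each upper node is split into a source and a sink. On the upper half, form the graph with an edge $h'\to h$ whenever $h'\in S_h\setminus\{h\}$. Recurse on this graph and on the subgraph induced by the lower half.

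For an upper node $q$, let $S'_q$ be the tree returned by the recursion. Starting from $\{q\}$, graft the nodes of $S'_q$, parents first, each along the tree $S_h$ of its parent $h$. Then graft every lower node that lies in some $S_h$ with $h\in S'_q$. One witnessed product supplies these $h$ for all $q$. The cost satisfies $C(N)\le2C(\lceil N/2\rceil)+\tO(N^\omega)$, so it is $\tO(N^\omega)$.

Finally, for each pair $(d,t)$ add a sink $d'$ with the single edge $d\to d'$. Order the old nodes by $\mu$, and place $d'$ after exactly those with $\mu\le t$. The prefix problem gives the required trees. \qed
\end{proof}

Lemma~\ref{lem:paths} gives the availability of all targets other than $\infty$, and the trees of the downward pass. On the reversed graph, with the same $\mu$, it gives the forks seen by each follower node. The nodes at which $\infty$ is available are those that survive repeated deletion of sinks from $G_{x(\infty)}$. The sets $A_s,B_s$ are obtained by $O(\log n)$ Boolean products, or directly in $O(nm\log n)$ operations. It remains to run Algorithm~1 in $\tO(n^2)$ operations.

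\subsubsection{Hulls.} For finite point sets put $K(P,Q)=\max_{z\in P}\kappa(z,Q)$, where $\max\emptyset=-\infty$. If $P$ and $Q$ are nonempty and $P$ lies strictly to the left of $Q$, then
\begin{equation}\label{eq:bridge}
K(P,Q)\ge\lambda\iff\max_P\ell_\lambda\ge\max_Q\ell_\lambda .
\end{equation}
In this case $-K(P,Q)$ is the slope of the \emph{bridge}, the line that touches both sets and has no point of either above it.

\begin{lemma}\label{lem:hull}
Fix $O(n)$ abscissas. Two multisets $P,Q$ of $O(n)$ points with these abscissas can be maintained under insertions and deletions so as to report
\begin{enumerate}
\item[(a)] for a given $t$, the bridge of $P\cap\{x\le t\}$ and $Q\cap\{x>t\}$, with a touching point in each set;
\item[(b)] $K(P,Q)$, with a maximizer.
\end{enumerate}
Initialization costs $\tO(n)$, and each update or query costs $\tO(1)$.
\end{lemma}

\begin{proof}
Overmars and van Leeuwen~\cite{OvL} maintain a planar convex hull in polylogarithmic time per update. The same bound holds for finding an extreme point in a given direction, and the bridge of two hulls separated by a vertical line. Build a balanced binary tree on the abscissas. For each of its intervals $I$, maintain the hulls of the parts $P_I,Q_I$ of $P,Q$ over $I$.

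For (a), the two sets split into $O(\log n)$ stored parts $P_i$ and $Q_j$. By \eqref{eq:bridge}, the negated slope is $\max_i\min_jK(P_i,Q_j)$. Extreme-point queries then give the touching points.

For (b), we adapt the folklore tree descent for prefix maxima. If $I$ has left and right halves $I'$ and $I''$, store $k_I=K(P_{I'},Q_I)$ with a maximizer. Let $W$ be empty or a stored part of $Q$ to the right of $I$. We compute $N=K(P_I,Q_I\cup W)$ by a single descent. If $I$ is one abscissa, then $N=K(P_I,W)$. Otherwise, put $\gamma=K(Q_{I''},W)$. We claim that
\[
N=\begin{cases}
\max\{k_I,\ K(P_{I''},Q_{I''}\cup W)\}&\text{if }k_I\le\gamma,\\
\max\{K(P_{I'},Q_{I'}\cup W),\ K(P_{I''},W)\}&\text{if }k_I>\gamma.
\end{cases}
\]
Say that $z$ \emph{beats} a set at $\lambda$ if $\kappa(z,\cdot)\ge\lambda$ for that set. If $\lambda\le\gamma$, a point of $P_{I'}$ that beats $Q_{I''}$ also beats $W$. This proves the first case.

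In the second case, the claim is immediate if $Q_{I''}$ is empty. Otherwise $\gamma$ is finite, and the maximizer for $k_I$ beats $Q_I\cup W$ at $\gamma$, so $N\ge\gamma$. At every $\lambda\ge\gamma$, a point of $P_I$ that beats $W$ also beats $Q_{I''}$. Dropping $Q_{I''}$ therefore changes neither $N$ nor its maximizers, which proves the claim.

Each step uses one recursive call and at most two bridges. After an update, recompute $k_I=K(P_{I'},Q_{I'}\cup Q_{I''})$ in this way, bottom-up along the affected path. A descent from the root with $W=\emptyset$ answers (b). \qed
\end{proof}

\subsubsection{Events.} Settling one node can improve many offers, so we update them lazily. A \emph{slot} is a pair $(s,f)$ such that $f$ sees $s$ and $B_s$ contains a terminal with abscissa above $x(f)$. By (F1) and repeated use of \eqref{eq:witness}, every offer belongs to a slot. List the slots of each fork by nondecreasing $x(f)$. With $D'$ the current set of settled targets, put
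\[
\beta(s,f)=K\bigl(A_s\cap D'\cap\{x\le x(f)\},\ B_s\cap D'\cap\{x>x(f)\}\bigr).
\]
By \eqref{eq:bridge}, $\beta$ is nondecreasing along the list. When it is finite, the touching points of the bridge form a highest $D'$-chord of $s$ over $x(f)$. To \emph{refresh} a slot is to compute and store this chord.

A slot is first \emph{waiting}, then \emph{open}, then \emph{closed}. There are three kinds of events.
\begin{description}
\item[Open.] The last waiting slot $(s,f)$ of a fork has priority $\beta(s,f)$. The event opens and refreshes it.
\item[Close.] An open slot $(s,f)$ whose stored chord has point $z$ has priority $\kappa(z,A_s\cap D')$. The event refreshes the slot, sends its chord to $f$, and closes it. It then refreshes the next open slot of $s$, if there is one.
\item[Settle.] An unsettled node $f$ that has received an offer has as priority the current key of the highest offer received. The event settles $f$ with that offer and ends the round. At the start of the next round, for every fork $s$ with $f\in A_s$, we refresh the first open slot $(s,g)$ with $x(g)\ge x(f)$, if there is one.
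\end{description}
We always execute an event of greatest priority, and stop when no priority exceeds $-\infty$.

\begin{lemma}\label{lem:events}
This procedure performs a run of Algorithm~1 in $\tO(n^2)$ operations.
\end{lemma}

\begin{proof}
Assume inductively that the rounds $j<k$ agree with Algorithm~1, and that every event in round $j$ had priority at least $\lambda_j$. Suppose that some unsettled node has a $D_k$-offer, and let $\lambda=\lambda_k$ be the largest key. We show that at every moment of round $k$ some event has priority at least $\lambda$. Then all events of the round have such priority, and its Settle event chooses an offer with the largest key. We may assume the claim for the earlier moments of the round.

For $j\le k$ and $\lambda'\ge\lambda_j$, Lemma~\ref{lem:greedy}(b) and (F1) give
\begin{equation}\label{eq:right}
\max_{B_s\cap D_k\cap\{x>t\}}\ell_{\lambda'}=\max_{B_s\cap D_j\cap\{x>t\}}\ell_{\lambda'} .
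\end{equation}
By \eqref{eq:bridge} and \eqref{eq:right}, a slot opened in round $j$ keeps $\beta\ge\lambda_j$ afterwards. Since the keys $\lambda_j$ do not increase,
\begin{equation}\label{eq:open}
\text{in every round $j\le k$, every open slot has }\beta\ge\lambda_j .
\end{equation}

Take an offer $(p,q)$ with key $\lambda$ for an unsettled node $f$. Let $z$ be its point and $(s,f)$ its slot. By (F2), $\kappa(z,(A_s\cup B_s)\cap D_k)\ge\lambda$.

\emph{The slot is waiting.} Since $\ell_\lambda(z)\ge\ell_\lambda(q)$, we have $\ell_\lambda(p)\ge\ell_\lambda(z)$. Hence $\beta(s,f)\ge\lambda$ by \eqref{eq:bridge}. The last waiting slot of $s$ has at least this priority.

\emph{The slot was closed in round $j$.} Let $z'$ be the point of the chord sent, a highest $D_j$-chord of $s$ over $x(f)$. Refreshing never lowers a stored point, so the priority of that event gives $\kappa(z',A_s\cap D_j)\ge\lambda_j$. Since $z'$ lay on the bridge, \eqref{eq:open} gives $\kappa(z',B_s\cap D_j)\ge\lambda_j$. Apply Lemma~\ref{lem:exchange} to $(p,q)$ with $\lambda_j$ and $D_j$. Both alternatives give $y(z')\ge y(z)$. So the Settle event of $f$ has priority at least $\lambda$.

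\emph{The slot is open.} Call an open slot $(s,g)$ \emph{good} if the point $z^*$ of a highest $D_k$-chord of $s$ over $x(g)$ has $\kappa(z^*,A_s\cap D_k)\ge\lambda$. The slot $(s,f)$ is good. Let $(s,g)$ be the first good slot in the list, $z^*$ this point, and $p^*,q^*$ the touching points of its current bridge. By \eqref{eq:open}, $\ell_\lambda$ is nonincreasing from left to right along the bridge.

Suppose that an earlier open slot $(s,g')$ has $x(g')\ge x(p^*)$. Then $(p^*,q^*)$ is also a chord over $x(g')$. Let $z'$ be its point. The members of $A_s\cap D_k$ with abscissa in $(x(g'),x(g)]$ are not above the bridge, so they have $\ell_\lambda\le\ell_\lambda(z')$. Those further right have $\ell_\lambda\le\ell_\lambda(z^*)\le\ell_\lambda(z')$. Thus $(s,g')$ is good, a contradiction.

So $p^*$ is settled and $(s,g)$ is the first open slot with abscissa at least $x(p^*)$. Consider the last moment at which this statement became true. Either $p^*$ was settled, or $(s,g)$ was opened, or the preceding open slot was closed. In each case $(s,g)$ was refreshed, in a round $j\le k$ with $p^*\in D_j$. The bridge computed then had slope $-\beta_0$ with $\beta_0\ge\lambda_j$, by \eqref{eq:open}. The point $p^*$ is not above that line. Neither is $q^*$, by \eqref{eq:right} with $\lambda'=\beta_0$. The stored point is therefore at least as high as $z^*$, and the Close event of $(s,g)$ has priority at least $\lambda$.

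This completes the induction. Once no unsettled node has an offer, no Settle event can occur.

For the cost, apply Lemma~\ref{lem:hull} twice per fork: to $A_s\cap D'$ and $B_s\cap D'$, and to the stored points of open slots and $A_s\cap D'$. Apply it once per follower node $f$, to the point of its best received offer and $R(f)\cap D'$. A heap holds the best event of each fork and each follower node. There are $O(n^2\log n)$ Open and Close events, each affecting $O(1)$ structures. There are at most $n+1$ settled targets, each affecting $O(n\log n)$ structures. The total is $\tO(n^2)$. \qed
\end{proof}

Finally, scale the utilities to integers of at most $b$ bits. By \eqref{eq:alpha} and induction, the denominator of $y(f_k)$ divides the product of the differences $x(q)-x(p)$ over the first $k$ recorded offers. Heights are convex combinations of utilities, so they have $O(nb)$ bits. All slopes, probabilities and geometric tests are fixed rational expressions in a constant number of coordinates. This completes the proof of Theorem~\ref{thm:main}. \qed

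\begin{example}
In Example~\ref{ex:convex}, $x(v_0)=5$ and $x(v_1)=0$. Round~1 settles $v_1$ at height $4$, with key $1/4$. The only offer for $v_0$ joins the leaves $(2,0)$ and $(1,6)$ at $v_3$. Round~2 settles $v_0$ at height $7/6$, with key $1/6$. The leaves $(3,4)$ and $(1,6)$ form no chord, because no fork separates them.
\end{example}

\section{Lower Bounds}\label{sec:lower}

In the games below, each follower node has a designated leaf child, its \emph{exit}. By Lemma~\ref{lem:br}, whenever a feasible profile reaches the node, the follower expects at least the utility of the exit. We write $X,Y$ for $X_h,Y_h$ and consider only histories of positive probability.

\subsection{Memory}

\begin{theorem}\label{thm:memory}
For every $k\ge1$ there is a game without chance nodes on a DAG with $6k+2$ nodes in which every SSE with memory has at least $k$ states.
\end{theorem}

\begin{proof}
A leader node $d$ has the leaves $z_i=(-3i^2-i,\ i)$ as children, for $1\le i\le k$. For each such $i$ there are
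\begin{itemize}
\item a follower node $f_i$ with child $d$ and exit $(-3i^2-i-1,\ i)$,
\item a leader node $s_i$ with children $f_i$ and $g_{i+1}$,
\item a follower node $g_i$ with child $s_i$ and exit $(i^2-i-1,\ -i)$.
\end{itemize}
The root is $g_1$, and $g_{k+1}$ is the leaf $(k^2+k,\ -k-1)$.

Fix a feasible profile. At $z_j$ we have $u_1+(6i+1)u_2=3i^2-3(j-i)^2$, and at the exit of $f_i$ this expression equals $3i^2-1$. Since $X\ge i$ at $f_i$, the inequality
\begin{equation}\label{eq:line}
Y+2iX\le-i(i+1)
\end{equation}
holds at $f_i$, with equality only if the play ends at $z_i$ with certainty.

We show by downward induction that \eqref{eq:line} also holds at $g_i$. It is an equality at $g_{k+1}$. At $g_{i+1}$, the inequality for $i+1$ and $X\ge-(i+1)$ imply the inequality for $i$, with equality only if both are equalities. So \eqref{eq:line} holds at both children of $s_i$. It is strict at the exit of $g_i$, and the induction is complete.

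Call a history ending at $g_i$ \emph{tight} if $X=-i$ and \eqref{eq:line} is an equality. At the root, $Y\le-2-2X\le0$, with $Y=0$ exactly when the root is tight. This value is attained. Let the leader move from $s_i$ to $f_i$ with probability $1/(2i+1)$, and from $d$ to $z_i$ after $f_i$. The follower is then indifferent at all his nodes, and if he never exits, every $g_i$ is tight.

In every SSE the root is therefore tight. Suppose that $g_i$ is tight and $i\le k$. Then its exit is not used, and \eqref{eq:line} is an equality at each child of $s_i$ that is used. These children give $X=i$ and $X=-(i+1)$ respectively, so both are used. Hence $g_{i+1}$ is tight, and after $f_i$ the leader moves from $d$ to $z_i$ with certainty. She thus uses $k$ different distributions at $d$, which requires $k$ states. \qed
\end{proof}

With cycles, optimal play may also have to return to one node many times. For $k\ge3$ the next statement refutes Proposition~2 of~\cite{ABH}.

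\begin{proposition}\label{prop:visits}
For every $k\ge1$ there is a game without chance nodes, with $4k+2$ nodes, non-negative utilities and $u(\infty)=(0,0)$, in which every SSE visits some node at least $k$ times with positive probability.
\end{proposition}

\begin{proof}
We describe the game with $(k+1)^2$ subtracted from all utilities of the leader, including $u_1(\infty)$. A leader node $d$ has children $g_1,\dots,g_k$ and the leaf $z=(-(k+1)^2,\ k+1)$. The follower node $g_j$ has child $s_j$ and exit $(-j^2-1,\ j)$. The leader node $s_j$ has children $d$ and the leaf $a_j=(j(j+1),\ 0)$. The root is $g_1$.

Let the leader move from $s_j$ to $a_j$ with probability $1/(j+1)$, and otherwise through $d$ to $g_{j+1}$, or to $z$ if $j=k$. If the follower never exits, the expected utilities at $g_j$ are $(-j^2,j)$. This profile is feasible and gives the leader $-1$.

Now fix an SSE. On a play, let $1=j_1<\dots<j_r=J$ be the successive record indices of the visited nodes $g_j$. Put $c_1=3$ and $c_i=2(j_i-j_{i-1})$ for $i>1$, and let
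\[
W=u_1+\sum_{i=1}^r c_i\,(u_2-j_i).
\]
When a record is set, $c_i$ is determined by the history and $X\ge j_i$. Hence $\mathbb E W\ge\mathbb E u_1\ge-1$.

On the other hand, $\sum_i c_i=2J+1$, and $\sum_i c_ij_i\ge J(J+1)+1$ with equality only if no index is skipped. Every play also satisfies $u_1+(2J+1)u_2\le J(J+1)$. This is immediate for $a_j$ with $j\le J$ and for infinite plays. For the exits and $z$ it follows from
\[
-j^2+(2J+1)j=J(J+1)-(j-J)(j-J-1).
\]
Equality holds only at $a_J$, or at $z$ when $J=k$. Thus $W\le-1$, and both equalities hold almost surely. Since $\mathbb Eu_2\ge1$, the leaf $z$ has positive probability. Almost every play ending there visits $d$ just before each of $g_2,\dots,g_k,z$. \qed
\end{proof}

\subsection{Running time}

\begin{theorem}\label{thm:time}
Given a DAG $H$ and pairs of nodes $(a_1,b_1),\dots,(a_r,b_r)$, one can construct in linear time a game without chance nodes on a DAG, with $|V(H)|+O(r)$ nodes and integer utilities of magnitude $O(r^2)$, whose value is $0$ if some $a_i$ reaches $b_i$ in $H$ and is negative otherwise.
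\end{theorem}

\begin{proof}
Give all nodes of $H$ to the leader. Add the leaf $z_0=(0,0)$ as a child of each of them, and the leaf $z_i=(-i^2,i)$ as a child of $b_i$. Add a follower node $f_i$ with child $a_i$ and exit $(-i^2-1,\ i)$. Add a leader node $s_i$ whose children are $f_i$ and a leaf $(i,-1)$. The root is a follower node with children $s_1,\dots,s_r$ and exit $(-1,0)$.

Every leaf reachable from $f_i$ has $u_1+2iu_2\le i^2$, with equality only at $z_i$. In a feasible profile $X\ge i$ at $f_i$, so $Y+iX\le0$ there, with equality only if the play ends at $z_i$. The leaf $(i,-1)$ has $u_1+iu_2=0$. If $s_i$ is used, then $X\ge0$ at $s_i$ by Lemma~\ref{lem:br}. So $f_i$ is used as well, and $Y\le-iX\le0$ at $s_i$. The value is therefore at most $0$, and equals $0$ only if some $a_i$ reaches $b_i$.

Conversely, suppose that $a_i$ reaches $b_i$. The leader moves from $s_i$ to $f_i$ with probability $1/(i+1)$, and leads the play from $a_i$ to $z_i$. At every other $s_j$ she moves to the leaf. Choosing $s_i$ and never exiting is a best response, and both players obtain $0$. \qed
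\end{proof}

The \emph{$k$-Cycle Hypothesis}~\cite{AHRVW,DVW} states that for every $\varepsilon>0$ there is a $k$ such that no word-RAM algorithm detects a $k$-cycle in a directed graph with $m$ edges in time $O(m^{2-\varepsilon})$.

\begin{corollary}\label{cor:time}
Consider deciding whether a game without chance nodes on a DAG, with polynomially bounded integer utilities, has value $0$. Under the $k$-Cycle Hypothesis, this cannot be done in time $O(m^{2-\varepsilon})$ for any $\varepsilon>0$. If it can be done in time $O(n^c)$ with $c\ge2$, then so can triangle detection in graphs with $n$ nodes.
\end{corollary}

\begin{proof}
Fix $k$. Colour-coding~\cite{AYZ} gives $O(\log n)$ colourings by $0,\dots,k-1$ such that every $k$-cycle is coloured consecutively by one of them. For each colouring, keep the edges that increase the colour by one modulo $k$, and split every node of colour $0$ into a source $a_i$ and a sink $b_i$. The result is a DAG in which $a_i$ reaches $b_i$ exactly when that node lies on a consecutively coloured $k$-cycle. Apply Theorem~\ref{thm:time}. The logarithmic overhead is absorbed by decreasing $\varepsilon$ independently of $k$.

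For triangles, take four copies of the node set and direct copies of all edges from each layer to the next. Pair the first and last copy of every node, and apply Theorem~\ref{thm:time}. \qed
\end{proof}

For dense graphs, no triangle detection algorithm is known whose exponent is smaller than that of the classical reduction to matrix multiplication~\cite{IR}.

\section{Concluding remarks}\label{sec:end}

In two-player sequential games without chance nodes and with a common payoff for infinite plays, the worst-case memory of an exact SSE is $\Theta(n)$. Such an SSE can be computed in $\tO(\min\{nm,n^\omega\})$ arithmetic operations, with or without cycles and negative utilities. As a function of $m$ alone or of $n$ alone, this count has the exponent of the conditional lower bounds in Section~\ref{sec:lower}.

The upper bound counts operations on numbers that may have $O(nb)$ bits for $b$-bit integer utilities, while the lower bounds use short integers. The exact bit complexity remains open. The time lower bounds also rely on shared descendants, so they leave open whether games on trees can be solved in nearly linear time.

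\end{document}
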